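# Best Interpolation with Convex Constraints: A Characterization of the Solution Map

Claude

*Autonomous unpublished manuscript*

Let $A$ be a continuous linear map from a real reflexive Banach space $X$ to a Hausdorff locally convex space $Y$. We determine, up to one auxiliary real coordinate, all maps $d\mapsto x(d)$ on a convex set of data that solve
$$\min\{\|x-z\| : x\in C\cap A^{-1}d\}$$
for some closed convex set $C$. No Slater condition is imposed. For a Hilbert space and one interpolation condition, with data in an open interval, these maps are exactly the right inverses of $A$ in $W^{1,2}_{\rm loc}$. The behavior at endpoints is also determined. For a Hilbert space and finitely many conditions, $x(d)$ is Fréchet differentiable at almost every $d\in\operatorname{int}AC$, and its derivative gives the perturbation $z_0$ in the formula $x(d)=P_C(z+z_0)$. For finitely many conditions in $L_p$, $1<p<\infty$, differentiability almost everywhere holds for all convex constraints iff $p\le2$. It holds for all nonnegative minimum norm problems iff $p<(3+\sqrt5)/2$.

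## 1. INTRODUCTION

Fix a continuous linear map $A$ from a real Banach space $X$ into a real Hausdorff locally convex space $Y$, a closed convex set $C\subset X$, and a point $z\in X$. Each datum $d\in AC$ gives a problem
$$\min\{\|x-z\| : x\in K(d):=C\cap A^{-1}d\}. \tag{1.1}$$
We write $x(d)$ for a solution, or $P_{K(d)}(z)$ when there is only one, and call $d\mapsto x(d)$ a *solution map*.

Following [M85, M88, C90, C92], Zhao [Z93] characterized the solutions when $Y$ is of second category and the Slater condition $d\in\operatorname{int}AC$ holds. In a Hilbert space his result is
$$P_{K(d)}(z)=P_C(z+z_0)\quad\text{for some } z_0\in\operatorname{ran}A^*. \tag{1.2}$$
For the nonnegative cone of $L_p$ and $z=0$, it is $x(d)=(A^*y)_+^{1/(p-1)}$ for some $y\in Y^*$.

The hypothesis of this theorem has since been studied thoroughly. For $\dim Y<\infty$, [D97] proves that (1.2) holds for all $z$ iff $C$ and $A^{-1}d$ have the strong conical hull intersection property. It also proves (1.2) for every $d\in AC$ once $C$ is replaced by a suitable face. Banach space versions are in [L03], and [J05] gives limiting characterizations without a constraint qualification.

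These results treat one datum at a time, and they leave open which maps the formula (1.2) can produce. General estimates for projections onto moving sets [D74, A93] show that $x(d)$ is locally Hölder continuous of order $1/2$ on $\operatorname{int}AC$. To our knowledge, this has been the best information for arbitrary $C$ and fixed $z$. Smooth dependence is known for finite-dimensional semialgebraic problems under generic perturbation of both the objective and the data [D16]. In the converse direction, [B08] shows that every continuous map solves some parametric convex program, and [H15, N18] give lifted representations for special classes of maps. There the objective is chosen along with the constraints, whereas in (1.1) it is a prescribed norm.

Here we characterize the whole solution map. Translate so that $z=0$, fix $1<p<\infty$, and put $f:=\|\cdot\|^p/p$. For a chosen $x^*\in\partial f(x_0)$, the Bregman remainder is
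$$R(x,x_0):=f(x)-f(x_0)-(x^*,x-x_0)\ge0 .$$
Let $D\subset Y$ be nonempty and convex. We say that $u:D\to X$ is *$p$-dominated* by $\phi:D\to\mathbb R$ if each $a\in D$ has a subgradient $x_a^*\in\partial f(u(a))$ with the following property: for every $\varepsilon>0$ there is $y\in Y^*$ such that
$$R(u(b),u(a))\le\phi(b)-\phi(a)-(y,b-a)+\varepsilon,\qquad\forall b\in D. \tag{1.3}$$

Our main result, Theorem 3.2, concerns reflexive $X$. Every solution map is $p$-dominated on all of $AC$. Conversely, every $p$-dominated right inverse of $A$ becomes a solution map when one real coordinate is adjoined. Neither the Slater condition nor the category of $Y$ plays a role. In a Hilbert space, the direct half contains Zhao's formula (1.2) and the facial formula of [D97].

The theorem has the following consequences.

1. For a Hilbert space and one interpolation condition, with data in an open interval, the exact regularity class is $W^{1,2}_{\rm loc}$. On $[0,1]$ the exact conditions are continuity, finiteness of $\int t(1-t)\|u'\|^2dt$, and finite $2$-variation (Theorem 4.1).
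2. For a Hilbert space, $Y=\mathbb R^n$ and $0<\beta\le1$, the pointwise Hölder exponent on $\operatorname{int}AC$ improves from $1/2$ to $(1+\beta)/2$ outside a set of $\mathcal H^{n-1+\beta}$-measure zero. Almost everywhere, $x(d)$ is differentiable and $z_0=A^*x'(d)^*(x(d)-z)$ (Corollary 4.2).
3. In $L_p$, with $Y=\mathbb R^n$, the threshold for differentiability almost everywhere is $p=2$ for general $C$. It is $p=(3+\sqrt5)/2$ for the nonnegative problem of [M85, Z93] (Theorems 5.1 and 5.2).

Since [D97] already gives the weakest hypothesis for (1.2) to hold for all $z$, the improvement lies in the conclusion. We describe domination in terms of derivatives only when $D$ is an interval. In higher dimensions, Theorem 3.3 gives an intrinsic criterion for bounded maps on open sets, provided the norm is smooth.

Section 2 contains two lemmas, and Section 3 proves the characterization. Sections 4 and 5 treat Hilbert spaces and $L_p$.

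We write $(\cdot,\cdot)$ for duality pairings and inner products, $|E|$ for Lebesgue measure, and $\mathcal H^s$ for Hausdorff measure. Differentiability is meant in the Fréchet sense. The value function is $g(d):=\inf\{f(x-z):x\in K(d)\}$, with $\inf\emptyset=\infty$.

## 2. PRELIMINARIES ON CONVEX FUNCTIONS

Recall that $x^*\in\partial f(x)$ iff $\|x^*\|=\|x\|^{p-1}$ and $(x^*,x)=\|x\|^p$.

Since $R\ge0$, a function $\phi$ satisfying (1.3) is a supremum of continuous affine functions on $D$. It is therefore convex and lower semicontinuous. Domination persists if we add a continuous affine function to $\phi$, or multiply $\phi$ by a constant larger than $1$.

For real $s,t$ put
$$Ms:=|s|^{p/2}\operatorname{sgn}s,\qquad r(t,s):=\frac{|t|^p}{p}-\frac{|s|^p}{p}-|s|^{p-1}(\operatorname{sgn}s)(t-s).$$
The first estimate below is well known.

**LEMMA 2.1.** *There is $c=c(p)\in(0,1)$ such that*
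$$c\,(Mt-Ms)^2\le r(t,s)\le c^{-1}(Mt-Ms)^2. \tag{2.1}$$
*In every Banach space,*
$$R(x,x_0)\ge c\left(\sqrt{f(x)}-\sqrt{f(x_0)}\right)^2. \tag{2.2}$$

*Proof.* The case $s=0$ of (2.1) is clear. Otherwise, homogeneity and symmetry let us take $s=1$. The quotient $r(t,1)/(Mt-1)^2$ is continuous and positive for $t\ne1$. Its limits are $2(p-1)/p^2$ at $1$ and $1/p$ at $\pm\infty$. This proves (2.1).

The inequality $(x^*,x)\le\|x_0\|^{p-1}\|x\|$ gives $R(x,x_0)\ge r(\|x\|,\|x_0\|)$, and (2.2) follows. ■

**LEMMA 2.2.** *Let $S\subset Y$ and $h:S\to\mathbb R$. Suppose that for every $\varepsilon>0$ some $y_\varepsilon\in Y^*$ satisfies $y_\varepsilon\le h+\varepsilon$ on $S$. Let $Z\subset Y$ be a subspace, of second category in itself, in which $S\cap Z$ is absorbing. Then some $y\in Y^*$ satisfies $y\le h$ on $S\cap Z$.*

*Proof.* For $e\in Z$ there is $t>0$ with $\pm te\in S$, so the sequence $(y_{1/k},e)$ is bounded. By the Banach–Steinhaus and Alaoglu theorems, the restrictions $y_{1/k}|_Z$ have a weak* cluster point in $Z^*$. Extend it to $Y$ by the Hahn–Banach theorem. ■

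## 3. THE KUHN–TUCKER CONDITION AND ITS CONVERSE

In this section $z=0$. We begin with a Kuhn–Tucker inequality that retains part of the remainder. Without that term it is a standard approximate multiplier rule; compare [J05].

**THEOREM 3.1.** *Suppose $X$ is reflexive and $a\in AC$. A point $x_0\in K(a)$ solves (1.1) iff there is $x^*\in\partial f(x_0)$ such that, for every $\varepsilon>0$, some $y\in Y^*$ satisfies*
$$(y,Ax-a)+\tfrac12R(x,x_0)\le f(x)-f(x_0)+\varepsilon,\qquad\forall x\in C. \tag{3.1}$$

*Proof.* For sufficiency, take $x\in K(a)$ and let $\varepsilon\to0$.

Suppose $x_0$ is a solution. Since $f$ is continuous, some $x^*\in\partial f(x_0)$ satisfies $(x^*,x-x_0)\ge0$ on $K(a)$. Put
$$f_1(x):=f(x)-\tfrac12R(x,x_0)=\tfrac12\big(f(x)+f(x_0)+(x^*,x-x_0)\big).$$
This function is convex and continuous, and it has bounded sublevel sets because $p>1$. Its minimum on $K(a)$ is $f(x_0)$.

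The function $g_1(d):=\inf f_1(K(d))$ is convex. By reflexivity, the infimum is attained for $d\in AC$, and
$$\{g_1\le t\}=A(C\cap\{f_1\le t\})$$
is weakly compact. So $g_1$ is proper and lower semicontinuous, and it is the supremum of its continuous affine minorants. Hence some $y\in Y^*$ satisfies
$$g_1(d)\ge f(x_0)-\varepsilon+(y,d-a),\qquad\forall d\in Y.$$
Since $f_1(x)\ge g_1(Ax)$ on $C$, this gives (3.1). ■

Let $\tilde X:=X\oplus_p\mathbb R$, with norm $(\|x\|^p+|\xi|^p)^{1/p}$, and let $\tilde A(x,\xi):=Ax$. If $X$ is an $L_p$ space, so is $\tilde X$. If $X$ is a Hilbert space and $p=2$, then $\tilde X$ is a Hilbert space.

**THEOREM 3.2.** *Suppose $X$ is reflexive.*

(a) *For every closed convex $C\subset X$, every solution map on $AC$ is $p$-dominated by $2g$.*

(b) *Let $D\subset Y$ be nonempty and convex, and let $u:D\to X$ satisfy $Au(d)=d$. Then $u$ is $p$-dominated iff there are a closed convex set $\tilde C\subset\tilde X$ and a function $w:D\to\mathbb R$ such that*
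$$(u(d),w(d))\ \text{is an element of least norm in}\ \tilde C\cap\tilde A^{-1}d,\qquad\forall d\in D. \tag{3.2}$$
*One can arrange that $D\subset\tilde A\tilde C\subset\overline D$.*

*Proof.* For (a), put $x_0=x(a)$ and $x=x(b)$ in (3.1) and multiply by $2$.

If (3.2) holds, then $(u,w)$ is $p$-dominated by (a). The remainder in $\tilde X$ is the sum of the nonnegative remainders in $X$ and in $\mathbb R$. So $u$ is $p$-dominated by the same function.

Now suppose $u$ is $p$-dominated by $\phi$, and set $\sigma(d):=\sqrt{f(u(d))}$.

*Step 1: normalization.* Fix $a_0\in D$, and let $\phi_0(b)$ be the right side of (1.3) for $a=a_0$ and $\varepsilon=1$. By (2.2), $c(\sigma-\sigma(a_0))^2\le\phi_0$. Replacing $\phi$ by $2c^{-1}\phi_0+2\sigma(a_0)^2+1$, we may assume
$$\phi\ge\sigma^2+1\quad\text{on } D. \tag{3.3}$$

*Step 2: the extra coordinate.* On the convex set $Q:=\{(\sigma,\tau)\in\mathbb R^2:\tau\ge\sigma^2+1\}$ consider, for $L\ge2$,
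$$\ell(\sigma,\tau):=\log\big(Le^{\tau^2}-\sigma^2\big)=\log L+\tau^2+\log\big(1-L^{-1}\sigma^2e^{-\tau^2}\big).$$
On $Q$ the function $\sigma^2e^{-\tau^2}$ is less than $1$, and its first and second derivatives are bounded. So the Hessian of the last term is $O(1/L)$, uniformly on $Q$. Fix $L$ so large that this Hessian has norm at most $2c$. Since $c<1$,
$$\nabla^2\ell\ge\operatorname{diag}(-2c,0)\quad\text{on } Q. \tag{3.4}$$
Define
$$W(d):=Le^{\phi(d)^2}-\sigma(d)^2>0,\qquad w(d):=(pW(d))^{1/p},$$
and let $\tilde C$ be the closed convex hull of $\{(u(d),w(d)):d\in D\}$. Then $D\subset\tilde A\tilde C\subset\overline D$.

*Step 3: optimality.* Fix $a\in D$ and put
$$\lambda:=2L\phi(a)e^{\phi(a)^2}\ge1+W(a).$$
Given $\varepsilon>0$, choose $y$ as in (1.3). For $b\in D$ write
$$s:=\sigma(b)-\sigma(a),\qquad t:=\phi(b)-\phi(a),\qquad\rho:=t-(y,b-a)+\varepsilon .$$
By (1.3) and (2.2), $\rho\ge R(u(b),u(a))\ge cs^2$. Therefore
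$$(x_a^*,u(b)-u(a))=\sigma(b)^2-\sigma(a)^2-R(u(b),u(a))\ge2\sigma(a)s-\rho. \tag{3.5}$$
The inequality $v-1\ge\log v$, followed by Taylor's formula and (3.4), gives
$$\begin{aligned}
w(a)^{p-1}(w(b)-w(a))&\ge W(a)\big(\log W(b)-\log W(a)\big)\\
&\ge-2\sigma(a)s+\lambda t-cW(a)s^2\\
&\ge-2\sigma(a)s+\lambda t-W(a)\rho .
\end{aligned} \tag{3.6}$$
The lower bounds in (3.5) and (3.6) add up to
$$\lambda t-(1+W(a))\rho\ge\lambda(t-\rho)=\lambda(y,b-a)-\lambda\varepsilon .$$
Thus the inequality
$$(x_a^*,x-u(a))+w(a)^{p-1}(\xi-w(a))\ge\lambda(y,Ax-a)-\lambda\varepsilon \tag{3.7}$$
holds at every point $(x,\xi)=(u(b),w(b))$. Both sides are continuous and affine in $(x,\xi)$, so it holds on $\tilde C$.

Restrict (3.7) to the points with $Ax=a$. Neither $\lambda$ nor $x_a^*$ depends on $\varepsilon$, so the left side is nonnegative there. Since $(x_a^*,w(a)^{p-1})$ is a subgradient of $\|\cdot\|^p/p$ at $(u(a),w(a))$, we obtain (3.2). ■

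*Remarks.* (1) Steps 1–3 do not use reflexivity. If $D$ is open, then $\operatorname{int}\tilde A\tilde C=D$, so the constructed problem satisfies the Slater condition throughout $D$.

(2) The extra coordinate cannot be omitted, because the norm of a solution map is convex. The map $u(d)=(d,\sin2d)$ into the Euclidean plane is $2$-dominated by $\frac52d^2$, but $\|u\|^2$ is not convex.

(3) Lifting by one coordinate is familiar for piecewise affine maps [N18]. Recovering a convex set as the hull of points that satisfy the right variational inequalities is also a known device [T17]. The new step is the choice of $w$ that produces those inequalities for the given norm.

The function $\phi$ can be eliminated by the extremal function method of [P75, B84]. By a *simple martingale in $D$* we mean a $D$-valued martingale $d_0,\dots,d_N$ on a finite probability space, with $d_0$ constant.

**THEOREM 3.3.** *Suppose $X$ is reflexive, $f$ is Gateaux differentiable, and $D$ is nonempty, open and convex. Let $u:D\to X$ be bounded, with $Au(d)=d$. Then (3.2) holds for some $w$ and some bounded closed convex $\tilde C$ iff*
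$$\sup\ \mathbb E\sum_{k=1}^NR(u(d_k),u(d_{k-1}))<\infty, \tag{3.8}$$
*the supremum being over all simple martingales in $D$.*

*Proof.* If $\tilde C$ is bounded, then $u$ is dominated by a bounded $\phi$. Apply (1.3) with $a=d_{k-1}$ and $b=d_k$, and take expectations. The linear term vanishes. Letting $\varepsilon\to0$ and summing bounds (3.8) by $\sup\phi-\inf\phi$.

Conversely, let $-\phi(a)$ be the supremum in (3.8) over martingales starting at $a$. Then $\phi$ is bounded and $\phi\le0$. If $a=\sum\lambda_ib_i$ is a convex combination in $D$, concatenation of martingales gives
$$\phi(a)\le\sum\lambda_i\big(\phi(b_i)-R(u(b_i),u(a))\big).$$
So the convex envelope $h$ of $b\mapsto\phi(b)-R(u(b),u(a))$ on $D$ satisfies $h(a)=\phi(a)$ and $h\le0$. As $D$ is open, $h$ is finite and continuous. Any $y\in\partial h(a)$ gives (1.3) with $\varepsilon=0$.

Since $u$ is bounded, (3.3) can be arranged by adding a constant to $\phi$. Steps 2 and 3 then produce a bounded $\tilde C$. ■

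## 4. PROJECTIONS IN HILBERT SPACES

In this section $X$ and $H$ are Hilbert spaces, $p=2$, and $z$ is arbitrary. Thus $R(x,x_0)=\frac12\|x-x_0\|^2$, and we say *dominated* for $2$-dominated. After translation, Theorem 3.2(a) says that $x(d)=P_{K(d)}(z)$ is dominated by $2g$. We first check that this contains the known perturbation formulas.

**COROLLARY 4.1.** *Let $a\in AC$. Let $Z\subset Y$ be a subspace, of second category in itself, in which $(AC-a)\cap Z$ is absorbing. Then, for some $y\in Y^*$,*
$$P_{K(a)}(z)=P_{C\cap A^{-1}(a+Z)}(z+A^*y). \tag{4.1}$$
*For $Z=Y$, the admissible $y$ are exactly the elements of $\partial g(a)$.*

*Proof.* Formula (4.1) says that $x(a)$ minimizes $\frac12\|x-z\|^2-(y,Ax)$ on $C\cap A^{-1}(a+Z)$. Equivalently, $(y,b-a)\le g(b)-g(a)$ on $AC\cap(a+Z)$. Such a $y$ exists by (1.3) and Lemma 2.2. ■

The choice $Z=Y$ gives [Z93, Theorem 4.1]. If $\dim Y<\infty$, the choice $Z=\{e:a\pm te\in AC\text{ for some }t>0\}$ gives the facial formula of [D97].

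Now let $D\subset\mathbb R^n$, and let $u:D\to H$ be dominated by $\phi$. For $a\in\operatorname{int}D$, Lemma 2.2 provides $y_a\in\partial\phi(a)$ with
$$\tfrac12\|u(b)-u(a)\|^2\le\phi(b)-\phi(a)-(y_a,b-a),\qquad\forall b\in D. \tag{4.2}$$
Adding two such inequalities gives
$$\|u(b)-u(a)\|^2\le(y_b-y_a,b-a),\qquad a,b\in\operatorname{int}D. \tag{4.3}$$
Subgradients are locally bounded, so $u$ is continuous on $\operatorname{int}D$.

Let $e=(b-a)/|b-a|$. Apply (4.3) to the consecutive points of a partition of the segment $[a,b]$, divide by their distance, and sum. This shows that every polygonal interpolant of $u$ on the segment has Dirichlet integral at most $(y_b-y_a,e)$. By weak compactness, $u$ belongs to $W^{1,2}$ on the segment, and
$$\int_{[a,b]}\|\partial_eu\|^2\le(y_b-y_a,e). \tag{4.4}$$

For a map on an interval $I$, the *$2$-variation* $V_2(u;I)$ is the supremum of $\sum\|u(s_{i+1})-u(s_i)\|^2$ over finite increasing sequences in $I$.

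**THEOREM 4.1.** *Let $D\subset\mathbb R$ be a nondegenerate interval. A map $u:D\to H$ is dominated iff it is continuous, belongs to $W^{1,2}_{\rm loc}(\operatorname{int}D;H)$, and satisfies*
$$\int_\alpha^\omega(t-\alpha)(\omega-t)\|u'(t)\|^2dt<\infty,\qquad V_2(u;[\alpha,\omega])<\infty \tag{4.5}$$
*for every compact $[\alpha,\omega]\subset D$. In particular, if $D$ is open, then $u$ is dominated iff $u\in W^{1,2}_{\rm loc}(D;H)$.*

*Proof.* *Necessity.* A finite lower semicontinuous convex function on an interval is continuous. So $\phi$ is continuous, and letting $b\to a$ in (1.3) shows that $u$ is continuous.

Let $\mu$ be the measure $\phi''$ on $\operatorname{int}D$. Since $\phi$ is bounded on $[\alpha,\omega]$,
$$\int_{(\alpha,\omega)}(t-\alpha)(\omega-t)\,d\mu<\infty .$$
By (4.4), $\|u'\|^2dt\le\mu$. This gives the first condition in (4.5).

For $\alpha<a<b<\omega$, applying (4.2) at $b$ and at $a$ gives
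$$\tfrac12\|u(b)-u(a)\|^2\le\min\Big\{\int_{(a,b]}(t-\alpha)\,d\mu,\ \int_{[a,b)}(\omega-t)\,d\mu\Big\}.$$
Together with continuity, this bounds the $2$-variation on each half of $[\alpha,\omega]$, and hence on the whole interval.

*Sufficiency.* Choose an increasing sequence $(t_j)_{j\in\mathbb Z}$ such that the intervals $I_j:=[t_j,t_{j+1}]$ have union $\operatorname{int}D$. Near an endpoint that belongs to $D$, let the distance from $t_j$ to that endpoint halve at each step. Put $J_j:=[t_{j-1},t_{j+2}]$.

Define $V(t):=2V_2(u;[t_0,t])$ for $t\ge t_0$, and $V(t):=-2V_2(u;[t,t_0])$ for $t<t_0$. Then $V$ is finite and nondecreasing on $D$, and
$$\|u(b)-u(a)\|^2\le|V(b)-V(a)|.$$
Let $\delta_j:=V(t_{j+2})-V(t_{j-1})$, and let $m_j$ be the uncentered Hardy–Littlewood maximal function of $\|u'\|\chi_{J_j}$. By the maximal theorem, there is an absolute constant $c_0$ with
$$\int m_j^2\le c_0\int_{J_j}\|u'\|^2. \tag{4.6}$$
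Define a convex function $\phi$ on $\operatorname{int}D$ by integrating twice the locally integrable function
$$\phi'':=2m_j^2+2\delta_j|I_j|^{-2}\quad\text{on } I_j .$$

Let $a\ne b$ be interior points, let $S$ be the segment between them, and put
$$T(b,a):=\phi(b)-\phi(a)-\phi'(a)(b-a)=\int_S|b-t|\,\phi''(t)\,dt .$$
We claim that
$$\|u(b)-u(a)\|^2\le T(b,a). \tag{4.7}$$

If $S$ contains no $I_j$, then $S\subset J_j$ whenever $I_j$ meets $S$. Hence $m_j\ge\|u(b)-u(a)\|/|b-a|$ on $S\cap I_j$, and (4.7) follows.

Otherwise, the intervals $J_j$ with $I_j\subset S$ cover $S$. For these $j$ we have $\int_{I_j}|b-t|\,dt\ge|I_j|^2/2$. Thus
$$T(b,a)\ge\sum_{I_j\subset S}\delta_j\ge|V(b)-V(a)|,$$
which again gives (4.7).

It remains to treat endpoints. Suppose the left endpoint $\alpha$ belongs to $D$; the right endpoint is handled in the same way. For all sufficiently negative $j$ we have $t-\alpha\le2|I_j|$ on $I_j$, and $|I_j|\le2(t-\alpha)$ on $J_j$. By (4.6),
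$$\int_{I_j}(t-\alpha)\phi''\le8c_0\int_{J_j}(t-\alpha)\|u'\|^2+4\delta_j .$$
These bounds are summable as $j\to-\infty$, by (4.5) and the bounded overlap of the $J_j$. So $\phi$ extends continuously to $\alpha$, and $T(\alpha,a)\to0$ as $a\to\alpha$.

By continuity, (4.7) now holds for all $b\in D$ and all interior $a$. Finally,
$$\begin{aligned}\tfrac12\|u(b)-u(\alpha)\|^2&\le T(b,a)+T(\alpha,a)\\&=\phi(b)-\phi(\alpha)-\phi'(a)(b-\alpha)+2T(\alpha,a).\end{aligned}$$
Taking $a$ close to $\alpha$ gives (1.3) at the endpoint. ■

**EXAMPLE.** Let $A$ be the first coordinate on $\mathbb R^3$. By Theorems 3.2 and 4.1, a function $v:\mathbb R\to\mathbb R$ is the second coordinate of $P_{K(d)}(0)$ for some closed convex $C$ with $AC=\mathbb R$ iff $v\in W^{1,2}_{\rm loc}$.

On $D=[0,1]$, let $v(0)=0$ and let $v$ be a symmetric hat of height $1/k$ on $[2^{-k},2^{1-k}]$, $k\ge1$. Both quantities in (4.5) are at most a constant times $\sum k^{-2}$. So $v$ is a coordinate of a continuous solution path of infinite length. Compare the Tikhonov paths of infinite length in [B22].

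We turn to several interpolation conditions. The assertions about $\partial\phi$ below are standard convex analysis, with the case $\beta=1$ going back to Alexandrov and to [M76]. Domination transfers them to $u$.

**THEOREM 4.2.** *Let $U\subset\mathbb R^n$ be open and convex, let $u:U\to H$ be dominated by $\phi$, and let $0<\beta\le1$.*

(a) *For all $a\in U$ outside a set of $\mathcal H^{n-1+\beta}$-measure zero, $\partial\phi(a)=\{y_a\}$ and, as $b\to a$,*
$$\sup_{y\in\partial\phi(b)}|y-y_a|=O(|b-a|^\beta),\qquad\|u(b)-u(a)\|=O\big(|b-a|^{(1+\beta)/2}\big). \tag{4.8}$$

(b) *The map $u$ belongs to $W^{1,2}_{\rm loc}(U;H)$ and is differentiable almost everywhere.*

(c) *For $n=1$, assertion (a) is exact: if $E\subset\mathbb R$ and $\mathcal H^\beta(E)=0$, then some dominated $u:\mathbb R\to\mathbb R$ violates the second estimate in (4.8) at every point of $E$.*

*Proof.* (a) The gradient of $\phi$ is locally of bounded variation [E92, §6.3]. Let $\mu$ be the total variation of its derivative, and let $B$ be the ball $B(a,4r)$, with closure in $U$. Poincaré's inequality, applied first to $\nabla\phi$ and then to $\phi$, gives an affine function $l$ with
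$$\int_B|\phi-l|\le c_nr^2\mu(B).$$
The Lipschitz constant on $B(a,r)$ of a convex function $\psi$ is at most $c_n'r^{-n-1}\int_B|\psi|$ [E92, §6.3]. Taking $\psi=\phi-l$, we get
$$\operatorname{diam}\partial\phi(B(a,r))\le c_n''\,r^{1-n}\mu(B(a,4r)).$$
For a Radon measure $\mu$, the set where $\limsup_{r\to0}r^{-s}\mu(B(a,r))=\infty$ has $\mathcal H^s$-measure zero [M95, Theorem 6.9]. With $s=n-1+\beta$, this proves the assertions about $\partial\phi$. The estimate for $u$ follows from (4.3).

(b) Sobolev regularity follows from (4.4) and Fubini's theorem. For differentiability we use Stepanov's argument. By (a) with $\beta=1$, almost all of $U$ is covered by countably many measurable sets $E$ of the following kind: for some $k$, we have $\operatorname{diam}E<1/k$ and
$$\|u(b)-u(a)\|\le k|b-a|\qquad(a\in E,\ b\in U,\ |b-a|<1/k).$$
By Kirszbraun's theorem, $u|_E$ has a $k$-Lipschitz extension $\bar u:\mathbb R^n\to H$. By Rademacher's theorem for Hilbert-valued maps, $\bar u$ is differentiable almost everywhere; see [B00] for both theorems.

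Let $a\in E$ be a density point. For $b$ near $a$ there is $b'\in E$ with $|b-b'|=o(|b-a|)$. Hence
$$\|u(b)-\bar u(b)\|\le2k|b-b'|=o(|b-a|),$$
and $u$ is differentiable at $a$ whenever $\bar u$ is.

(c) Choose nondegenerate intervals $I_j$ with $\sum|I_j|^\beta<\infty$ that cover each point of $E$ infinitely often. Choose $\lambda_j\to\infty$ with $\sum\lambda_j|I_j|^\beta<\infty$. Let $u$ be a primitive of the $L_2$ function
$$\Big(\sum_j\lambda_j|I_j|^{\beta-1}\chi_{I_j}\Big)^{1/2}.$$
It is dominated by Theorem 4.1. Its increment over $I_j$ is at least $\lambda_j^{1/2}|I_j|^{(1+\beta)/2}$, which rules out the estimate at each point of $E$. ■

**COROLLARY 4.2.** *Let $Y=\mathbb R^n$, and fix a closed convex $C\subset X$ and $z\in X$. Then assertions* (a) *and* (b) *hold on $\operatorname{int}AC$ for $x(d)=P_{K(d)}(z)$, with $\phi=2g$. For almost every $d\in\operatorname{int}AC$, the perturbation in (1.2) is unique and equals*
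$$z_0=A^*x'(d)^*(x(d)-z).$$

*Proof.* Wherever $x$ is differentiable, so is $g=\frac12\|x-z\|^2$, with gradient $x'(d)^*(x(d)-z)$. Apply Corollary 4.1. ■

For arbitrary $Y$, Theorem 4.1 applies on every segment of $AC$. Theorem 4.2 applies on the relative interior of every finite-dimensional convex subset of $AC$. Neither application requires $AC$ to have interior points.

## 5. BEST INTERPOLATION IN THE $L_p$ NORM

Let $X=L_p(\Omega,m)$, $1<p<\infty$, and $q:=p/(p-1)$. Applied pointwise, $M$ is the Mazur map from $L_p$ onto $L_2$. Integration of (2.1) shows that
$$u\text{ is $p$-dominated in }L_p\iff Mu\text{ is $2$-dominated in }L_2, \tag{5.1}$$
with dominating functions that differ by a constant factor. So Theorems 4.1 and 4.2 apply to $M(x(d)-z)$.

**THEOREM 5.1.** *Let $Y=\mathbb R^n$, let $C\subset L_p$ be closed and convex, and let $z\in L_p$.*

(a) *For $0<\beta\le1$ and $\mathcal H^{n-1+\beta}$-almost every $a\in\operatorname{int}AC$,*
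$$\|x(b)-x(a)\|_p=O\big(|b-a|^{(1+\beta)/\max(2,p)}\big).$$

(b) *If $p\le2$, then $x$ is differentiable almost everywhere on $\operatorname{int}AC$.*

(c) *If $p>2$, there is a problem in $\ell_p$, with $z=0$ and $AC=Y=\mathbb R$, for which $\|x(b)-x(a)\|_p=O(|b-a|^\gamma)$ holds for no $a$ and no $\gamma>2/p$. In particular, its solution map is nowhere differentiable.*

*Proof.* We have $M^{-1}s=|s|^{2/p}\operatorname{sgn}s$. For $p>2$, this gives
$$\|M^{-1}v-M^{-1}v'\|_p\le2\|v-v'\|_2^{2/p}.$$
For $p<2$, the scalar derivative of $M^{-1}$ is Hölder continuous of order $2/p-1$. Hence
$$\big\|M^{-1}(v+h)-M^{-1}v-\tfrac2p|v|^{2/p-1}h\big\|_p=O\big(\|h\|_2^{2/p}\big).$$
Hölder's inequality gives $\||v|^{2/p-1}h\|_p\le\|v\|_2^{2/p-1}\|h\|_2$, so $M^{-1}:L_2\to L_p$ is differentiable. Assertions (a) and (b) now follow from (5.1) and Theorem 4.2.

For (c), put $v_k(t):=k^{-1}\operatorname{dist}(t,2^{-k}\mathbb Z)$ and
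$$u(t):=\big(t,\,v_1(t)^{2/p},\,v_2(t)^{2/p},\dots\big)\in\ell_p .$$
Let $A$ be the first coordinate. The map $Mu$ is locally Lipschitz into $\ell_2$, so $u$ is $p$-dominated by Theorem 4.1 and (5.1). By Theorem 3.2, it is part of a solution map in $\ell_p\oplus_p\mathbb R\cong\ell_p$. On every interval of length $2^{-k}$, one coordinate of $u$ oscillates by $(2^{-k-1}/k)^{2/p}$. This excludes every exponent $\gamma>2/p$ at every point. ■

For nonnegative interpolation, differentiability persists beyond $p=2$.

**THEOREM 5.2.** *Let $C$ be the nonnegative cone of $L_p(\Omega,m)$, let $z=0$, and let $Ax=\int x\Phi\,dm$ with $\Phi\in L_q(\Omega,m;\mathbb R^n)$.*

(a) *If $1<p<(3+\sqrt5)/2$, the solution map is differentiable almost everywhere on $\operatorname{int}AC$.*

(b) *Let $p\ge(3+\sqrt5)/2$, let $\Omega=[0,2\pi)$ with Lebesgue measure, and let $\Phi(t)=(\cos t,\sin t)$. Then $AC=\mathbb R^2$ and the solution map is nowhere differentiable.*

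*Proof.* Since $(q-2)p=q-p$, we have
$$(q-2)p>-1\iff p^2-3p+1<0\iff p<(3+\sqrt5)/2. \tag{5.2}$$
Put $G(y):=(y\cdot\Phi)_+^{q-1}$ and $F:=AG$. Pointwise minimization shows that $G(y)$ is the unique minimizer of $f-A^*y$ on $C$. Therefore $x(F(y))=G(y)$. Also $x(d)=G(y)$ whenever $y\in\partial g(d)$, which is the representation of [M85, Z93].

(a) By Theorem 5.1 we may assume $p>2$, so $1<q<2$. Choose $y(d)\in\partial g(d)$ for $d\in\operatorname{int}AC$. By (4.8) with $\beta=1$ and Stepanov's theorem, $y(\cdot)$ is differentiable almost everywhere. Moreover, $x(d)=G(y(d))$ and $d=F(y(d))$.

By the chain rule, it suffices to prove that $G$ is differentiable outside a null set and that $F$ maps null sets to null sets.

On $\{\Phi\ne0\}$ put $\theta:=\Phi/|\Phi|$ and $d\nu:=|\Phi|^qdm$, a finite measure. Let $\eta(s):=s_+^{q-1}$. Then $G(y)=|\Phi|^{q-1}\eta(\theta\cdot y)$, and multiplication by $|\Phi|^{q-1}$ is an isometry from $L_p(\nu)$ into $L_p(m)$.

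By (5.2), the integral of $|\theta\cdot y|^{(q-2)p}$ over a ball $|y|<r$ is finite and independent of $\theta$. By Fubini's theorem, $|\theta\cdot y|^{q-2}\in L_p(\nu)$ for almost every $y$. Scaling to $s=\pm1$ verifies that
$$|\eta(s+t)-\eta(s)|\le|s|^{q-2}|t|,\qquad s\ne0 .$$
Dominated convergence now shows that $G$ is differentiable at every such $y$.

Next, $F=\nabla h$ for the convex function $h(y):=q^{-1}\int(\theta\cdot y)_+^q\,d\nu$. Mollifying $s_+^q/q$ gives smooth convex functions $h_k$ that converge to $h$ locally uniformly, with
$$\nabla^2h_k(y)=\int\eta_k'(\theta\cdot y)\,\theta\theta^T\,d\nu,\qquad0\le\eta_k'\to\eta'\ \text{in }L_{1,\rm loc}(\mathbb R).$$
Monge–Ampère measures converge weakly under locally uniform convergence of convex functions [G01, §1.2]. So every open $E\subset B(0,r)$ satisfies
$$|F(E)|\le\liminf_k\int_E\det\nabla^2h_k .$$
Let $\Theta$ be the matrix with rows $\theta(\omega_1),\dots,\theta(\omega_n)$. The Cauchy–Binet formula and the substitution $s=\Theta y$ give
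$$\int_E\det\nabla^2h_k=\frac1{n!}\int|\det\Theta|\int_{\Theta E}\prod_{i=1}^n\eta_k'(s_i)\,ds\;d\nu^n(\omega).$$
Here $|\det\Theta|\le1$, $|\Theta E|\le|E|$, and $\Theta E\subset[-r,r]^n$. The products $\prod_i\eta_k'(s_i)$ converge in $L_1([-r,r]^n)$, so they are uniformly integrable. Thus $|F(E)|\to0$ as $|E|\to0$, and $F$ maps null sets to null sets.

(b) For $y=\varrho(\cos\tau,\sin\tau)$ we have $G(y)=\varrho^{q-1}\cos_+^{q-1}(\cdot-\tau)$ and
$$F(y)=\kappa\varrho^{q-1}(\cos\tau,\sin\tau),\qquad\kappa:=\int_0^{2\pi}\cos_+^qt\,dt .$$
Hence $AC=\mathbb R^2$ and
$$x(d)=\kappa^{-1}|d|\cos_+^{q-1}(\cdot-\arg d).$$

If $x$ were differentiable at some $d\ne0$, the small difference quotients of $\cos_+^{q-1}$ would be bounded in $L_p$. By Fatou's lemma, its pointwise derivative would belong to $L_p$. This requires $(q-2)p>-1$, contrary to (5.2).

At $d=0$, differentiability fails because $x$ is positively homogeneous but not linear. ■
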